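# Tight Communication Bounds of Bilinear Algorithms for Matrix-Vector-Like Contractions with Group and Young Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solomonik, Demmel, and Hoefler showed that storing a symmetric tensor without redundancy can force extra communication. If the tensor has dimension $n$ and order $\omega=s+v$, and is contracted with a tensor of order $v\le s$ on $p$ processors, the two algorithms they study have communication cost $\Omega((n^\omega/p)^{s/\omega})$. We determine how far this bound extends to other symmetries. For every irreducible symmetry class of fixed order, we give lower and upper bounds that match up to a constant factor and an additive term $\lceil n^s/p\rceil$. The lower bounds hold for all bilinear algorithms and all balanced, nonredundant linear layouts. No class is asymptotically more expensive than the symmetric one, and every transitive permutation group is as expensive. For the image of an orthogonal Young projector, with $p$ large and at most $n^{s-v}$, the optimal exponent is a convex hull read off from the Young diagram. When such a tensor is contracted with a vector, the symmetric bound remains valid exactly for rectangular diagrams. Finally, for $s\ge3$, $s>v$, and large $p\le n$, we exhibit a class in which storing entries requires $\Theta(p^{v/\omega})$ times more communication than storing the same number of linear combinations.

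## 1. Introduction

A tensor has an index symmetry when its entries satisfy linear identities under permutations of their indices. Such a tensor admits *packed storage*, which keeps only as many numbers as the tensor has degrees of freedom. Each stored number then plays several roles in a contraction. On a parallel machine, these roles may call for different data distributions.

Solomonik, Demmel, and Hoefler [19] quantified this conflict for fully symmetric tensors. Let $A$ have order $\omega=s+v$ and dimension $n$, where $s\ge v\ge1$. Contract its last $v$ modes with a tensor $B$ of order $v$, which is a *matrix-vector-like* contraction in their terminology. They proved that, with $A$ packed on $p$ processors, both the direct evaluation algorithm and the symmetry preserving algorithm have horizontal (interprocessor) communication cost
$$\Omega\big((n^\omega/p)^{s/\omega}\big).\tag{1.1}$$
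Unpacked storage permits cost $O(\min(n^v,(n^\omega/p)^{1/2}))$, which is smaller when $s>v$. They presented their analysis as a step toward characterizing the communication cost of tensors with permutational symmetry.

Many symmetries fall outside that analysis. Two-electron integrals are invariant under only 8 of the 24 permutations of their modes. Curvature tensors and their derivatives satisfy the three-term Bianchi identities [8]. The spatial part of an electronic state with definite spin has the symmetry of a two-column Young diagram [17]. With identities of three or more terms, there is no canonical set of unique entries. The choice of what to store becomes part of the problem.

We therefore minimize communication over the stored linear forms, their distribution, and the bilinear algorithm. We retain the assumptions of [19] that storage is balanced and nonredundant and that tensor orders are constant. We allow $B$ to be an arbitrary tensor, and we permit recomputation.

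Communication lower bounds for classical matrix multiplication go back to [9, 10]. The rank expansion framework of [19] was extended by Ju, Zhang, and Solomonik [12] to nested algorithms, including algorithms for partially symmetric tensors. Tight leading constants are known for several symmetric matrix kernels [1, 3] and for an order-three symmetric tensor multiplied by the same vector along two modes [2]. These works analyze a prescribed set of products, and their symmetries equate pairs of entries. We know of no earlier communication bounds for mixed Young symmetry.

The underlying algebraic question is how small the span of all contractions of a subspace of tensors can be. For symmetric and antisymmetric tensors it is answered by the theorems of Macaulay [15] and Kruskal and Katona [13, 14]. We borrow Macaulay's passage to leading terms. We also borrow the pairing of an entropy bound with a box construction from Friedgut and Kahn [7], which has a counterpart for loop nests [5]. Reuvers [18] studies the minimal entropy produced by adding or removing one cell of a Young diagram. That question concerns individual tensors, whereas we need growth with the dimension of a subspace.

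Our contributions are as follows. Except in the first item, both $p$ and $n^\omega/p$ are assumed to exceed a constant.

- For every irreducible symmetry class, a finite family of linear programs gives the optimal cost, up to a constant factor and an additive $\lceil n^s/p\rceil$. The cost is always $O((n^\omega/p)^{s/\omega})$, so no class admits a stronger bound than (1.1) (Theorem 4.4).
- For symmetry under a permutation group, the exponent depends only on the orbits of the group. A cyclic symmetry saves a factor of about $\omega$ in memory, yet incurs the full cost (1.1) (Corollary 4.5).
- Suppose $A$ has Young symmetry of type $(\lambda,\nu)$, where $\nu$ is the diagram of the uncontracted modes (Definition 2.2). If $p\le n^{s-v}$ or $v=1$, the exponent is the lower convex hull of the points $(|\alpha|,|\alpha\cap\nu|)$ over subdiagrams $\alpha\subseteq\lambda$ (Theorem 5.6). For $s>v$ and $p\le n$, the cost is
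$$\Theta(n^s/p^{\theta}),\qquad \theta=\max_{\alpha\subsetneq\lambda}\frac{|\nu\setminus\alpha|}{|\lambda\setminus\alpha|}.$$
- For $s\ge3$ and $s>v$, there is a class in which every layout of entries obeys (1.1), while a change of basis attains $\Theta(n^s/p)$ for $p\le n$ with the same memory (Theorem 6.1). With $s=v+1$, the exponent of $p$ in this gap tends to $1/2$.

Table 1.1 lists some instances. In each row, unpacked storage would cost $O(n^v)$.

**Table 1.1.** Optimal horizontal communication cost with packed storage, up to constant factors, for $s>v$ and $1\ll p\le n$.

| Symmetry of $A$ | $s$ | $v$ | Expression in (1.1) | Optimal cost |
|---|---|---|---|---|
| any transitive group | $s$ | $v$ | $n^s/p^{s/\omega}$ | $n^s/p^{s/\omega}$ |
| two-electron integrals | 3 | 1 | $n^3/p^{3/4}$ | $n^3/p^{3/4}$ |
| type $(\lambda,\nu)$ | $s$ | $v$ | $n^s/p^{s/\omega}$ | $n^s/p^{\theta}$ |
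| $\lambda=(2,1)$, $\nu=(1,1)$ | 2 | 1 | $n^2/p^{2/3}$ | $n^2/p$ |
| curvature: $\lambda=(2,2)$, $\nu=(2,1)$ | 3 | 1 | $n^3/p^{3/4}$ | $n^3/p^{3/4}$ |
| its derivative: $\lambda=(3,2)$, $\nu=(2,2)$ | 4 | 1 | $n^4/p^{4/5}$ | $n^4/p$ |
| $\lambda=(4,1)$, $\nu=(3)$ | 3 | 2 | $n^3/p^{3/5}$ | $n^3/p^{2/3}$ |
| $\lambda=(4,1)$, $\nu=(2,1)$ | 3 | 2 | $n^3/p^{3/5}$ | $n^3/p$ |

## 2. Tensor Notation and Symmetry Classes

Fix $s\ge v\ge1$ and $\omega=s+v$. Let $V=\mathbb R^n$ with $n\ge\omega$, and write $[m]=\{1,\dots,m\}$. The standard basis tensor with index $\mathbf i\in[n]^\omega$ is $e_{\mathbf i}$. The subtuple of $\mathbf i$ on positions $J\subseteq[\omega]$ is $\mathbf i_J$. A permutation $g\in\mathfrak S_\omega$ acts on tuples by $(g\mathbf i)_{g(j)}=i_j$. For $w\in\mathbb R^\omega$, put $w(J)=\sum_{j\in J}w_j$.

We regard $A\in V^{\otimes\omega}$ as an $n^s\times n^v$ matrix and $B\in V^{\otimes v}$ as a vector. The contraction is then $C=AB$.

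The *content* of a tuple is the multiset of its values. A tensor is *homogeneous* if the indices of its nonzero entries all have the same content. A subspace is *graded* if it is spanned by homogeneous tensors. A content *occurs* in a graded subspace if the corresponding component is nonzero.

**Definition 2.1.** Let $\Gamma$ be a subgroup of $\mathfrak S_\omega$, let $E$ be an irreducible real orthogonal representation of $\Gamma$, and let $0\ne y\in E$. The *irreducible symmetry class* $\mathcal A$ given by $(\Gamma,E,y)$ is the span of the tensors
$$T(u,\mathbf i)=\sum_{g\in\Gamma}\langle y,gu\rangle\,e_{g\mathbf i},\qquad u\in E,\quad \mathbf i\in[n]^\omega.$$
The *support family* of $u\in E$ is
$$\mathcal F(u)=\{g^{-1}[s]:g\in\Gamma,\ \langle y,gu\rangle\ne0\}.$$

The family $\mathcal F(u)$ records which positions of $\mathbf i$ can form the row index of a nonzero entry of $T(u,\mathbf i)$. It is nonempty when $u\neq0$. For $g\in\Gamma$, reindexing gives
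$$T(gu,g\mathbf i)=T(u,\mathbf i),\qquad \mathcal F(gu)=g\mathcal F(u).\tag{2.1}$$
Since $E$ is irreducible, the tensors $T(u,\mathbf i)$ span $\mathcal A$ for any one fixed $u\ne0$. When $\mathbf i$ has distinct values, the map $u\mapsto T(u,\mathbf i)$ is injective. Thus $\mathcal A$ is graded and $N:=\dim\mathcal A=\Theta(n^\omega)$.

Let $\mathcal C\subseteq V^{\otimes s}$ be the span of all outputs $AB$. Since $\mathcal A\subseteq\mathcal C\otimes V^{\otimes v}$, we have $\dim\mathcal C=\Theta(n^s)$.

If $E$ is one-dimensional with character $\chi$, then $\mathcal A$ is defined by the identities $a_{g\mathbf i}=\chi(g)a_{\mathbf i}$. We call it a *group class*.

Now take $\Gamma=\mathfrak S_\omega$ and $E=E^\lambda$, the irreducible representation with Young diagram $\lambda$ and dimension $d_\lambda$. By Schur–Weyl duality, the resulting classes are the irreducible $GL(V)$-invariant subspaces of $V^{\otimes\omega}$. Let $\mathfrak S_s\times\mathfrak S_v$ denote the stabilizer of $[s]$.

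**Definition 2.2.** Let $\nu\subseteq\lambda$ have $s$ cells, and let $U$ be the $E^\nu$-isotypic component of $E^\lambda$ under $\mathfrak S_s$. The class has *type* $(\lambda,\nu)$ if

1. the $\mathfrak S_s$-orbit of $y$ spans one copy of $E^\nu$, and
2. the $(\mathfrak S_s\times\mathfrak S_v)$-orbit of $y$ spans $U$.

For $v=1$, the second condition follows from the first by the branching rule.

We use Young's orthogonal form [11]. The space $E^\lambda$ has an orthonormal basis $\{y_\tau\}$ indexed by standard tableaux, which we view as bijections $\tau:\lambda\to[\omega]$. The vectors with $\tau(\nu)=[s]$ span $U$, and each generates a copy of $E^\nu$ under $\mathfrak S_s$. Let $\sigma_j$ exchange $j$ and $j+1$. If these numbers share a row or column of $\tau$, then $\sigma_jy_\tau=\pm y_\tau$. Otherwise $\sigma_j\tau$ is standard and
$$\sigma_jy_\tau=a\,y_\tau+b\,y_{\sigma_j\tau}\quad\text{with } b\ne0.\tag{2.2}$$

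Any two standard tableaux with $\tau(\nu)=[s]$ are connected through standard tableaux by exchanges $\sigma_j$ with $j\ne s$. Hence $y=y_\tau$ satisfies Definition 2.2. In other words, the image of every orthogonal Young projector has a type $(\lambda,\nu)$.

The closed-form bounds use the following function.

**Definition 2.3.** For a class of type $(\lambda,\nu)$, let $\alpha$ range over the subdiagrams of $\lambda$. For a group class, put $\nu=[s]$ and let $\alpha$ range over unions of $\Gamma$-orbits in $[\omega]$. The empty set is included in both cases. Define $h:[0,\omega]\to\mathbb R$ as the lower convex hull of the points $(|\alpha|,|\alpha\cap\nu|)$. Its last slope is
$$\theta=\max_{|\alpha|<\omega}\frac{s-|\alpha\cap\nu|}{\omega-|\alpha|}.$$

We have $s/\omega\le\theta\le1$. The vertices of $h$ have integer abscissae, so
$$h(z)\ge s-\theta(\omega-z),\quad\text{with equality for } z\ge\omega-1.\tag{2.3}$$

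## 3. Model of Execution and Costs

We use the fully connected machine of [19].

**Definition 3.1.** A *packed layout* of a space $X$ distributes a basis of $X^*$ among the $p$ processors, so that each owns $\lfloor\dim X/p\rfloor$ or $\lceil\dim X/p\rceil$ of these linear forms. It is an *entry layout* if every form is a tensor entry.

**Definition 3.2.** A *schedule* starts with $A\in\mathcal A$ and $B\in V^{\otimes v}$ in packed layouts and ends with $AB\in\mathcal C$ in a packed layout. Its values are of three kinds: linear forms in $A$, linear forms in $B$, and bilinear forms. In each step of a fixed sequence, a processor does one of the following:

- takes a linear combination, with constant coefficients, of values of one kind;
- multiplies a form in $A$ by a form in $B$;
- sends a value to another processor.

The *cost* is the maximum, over processors, of the number of values sent or received. We write $W$ for the minimum cost over all layouts and schedules. We write $W_{\rm ent}$ for the minimum when $A$ must have an entry layout.

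This model includes the parallel executions of every bilinear algorithm for the contraction. As in [19], producing the initial layouts is not charged.

Throughout, $z=\omega-\log_np$, so that $n^z=n^\omega/p$. Implied constants depend only on $s$, $v$, and $(\Gamma,E,y)$. We say that $p$ is *in range* if $p_0\le p\le n^\omega/p_0$ for a sufficiently large constant $p_0$. This also forces $n$ to be large.

The next lemma adapts the rank argument of [19] so that it does not refer to a particular set of products.

**Lemma 3.3.** Let $G$ be a set of processors that together send or receive at most $L$ values, own $\beta$ forms of $B$, and own $\gamma$ forms of $C$. Let $M_0\subseteq\mathcal A$ be a subspace on which all forms of $A$ owned outside $G$ vanish. Then there are subspaces $M\subseteq M_0$, $P\subseteq V^{\otimes s}$, and $Q\subseteq V^{\otimes v}$ with $M\subseteq P\otimes Q$ and
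$$\dim M\ge\dim M_0-L,\qquad \dim P\le L+\gamma,\qquad \dim Q\le L+\beta.$$

*Proof.* Let $M$ be the subspace of $M_0$ on which every form in $A$ sent by $G$ vanishes. For $A\in M$, all forms in $A$ held outside $G$ are zero. So are all products formed there.

Every output owned outside $G$ is then a fixed linear combination of the bilinear values sent by $G$. Thus $AB$ is a fixed linear function of at most $L+\gamma$ numbers. Let $P$ be the range of this function. It contains the columns of every $A\in M$.

Let $Q$ be the span of the forms in $B$ that $G$ owns or receives, viewed as vectors. If $A\in M$ and $B\perp Q$, then the products formed inside $G$ vanish as well, and $AB=0$. Hence $Q$ contains the rows of every $A\in M$. ∎

## 4. Communication Bounds for Irreducible Symmetry Classes

For $0\le x\le\omega$, define
$$\varphi(x)=\min_{u,w}\ \max_{J\in\mathcal F(u)}\max\big(w(J),w(J^c)\big),\tag{4.1}$$
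where $u\in E\setminus\{0\}$ and $w\in[0,1]^\omega$ with $w([\omega])=x$. The vector $w$ describes a box of index tuples with side lengths $n^{w_j}$. There are finitely many support families, and for each one the minimization over $w$ is a linear program.

Lowering or raising coordinates of $w$ shows that $\varphi$ is nondecreasing and 1-Lipschitz. Moreover,
$$\max(x/2,\ x-v)\le\varphi(x)\le sx/\omega,\tag{4.2}$$
where the upper bound comes from a constant $w$.

### 4.1. An Expansion Bound

We first reduce to graded subspaces by taking leading terms.

**Lemma 4.1.** Suppose $M\subseteq M_0\cap(P\otimes Q)$, where $M_0$ is graded. Then $M$, $P$, and $Q$ can be replaced by graded subspaces of the same dimensions that satisfy the same inclusion.

*Proof.* Give a tuple the weight $\sum_j(\omega+1)^{i_j}$. For tuples of length at most $\omega$, the weight determines the content. For a subspace $X$, let $\operatorname{in}X$ be the span of the highest-weight components of its nonzero elements.

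Gaussian elimination gives $\dim\operatorname{in}X=\dim X$. The operation preserves inclusions and fixes graded subspaces. Finally, $\operatorname{in}P\otimes\operatorname{in}Q\subseteq\operatorname{in}(P\otimes Q)$, and the two sides have equal dimension. ∎

**Lemma 4.2.** If $M\subseteq\mathcal A\cap(P\otimes Q)$ and $\dim M\ge cn^z$ for a constant $c>0$, then
$$\max(\dim P,\dim Q)=\Omega(n^{\varphi(z)}).$$

*Proof.* By Lemma 4.1, assume that the three spaces are graded. At least $\dim M/\omega!$ contents occur in $M$. For each, choose a nonzero homogeneous tensor in $M$ and an index $\mathbf i$ at which it is nonzero. Let $Z$ be the set of chosen indices.

By (2.1), the part of the chosen tensor supported on the orbit $\Gamma\mathbf i$ equals $T(u_{\mathbf i},\mathbf i)$ for some $u_{\mathbf i}\in E$. Averaging $u_{\mathbf i}$ over the stabilizer $\Gamma_{\mathbf i}$ does not change this tensor. We may thus assume that $u_{\mathbf i}$ is nonzero and fixed by $\Gamma_{\mathbf i}$. The entry at $g\mathbf i$ is then $|\Gamma_{\mathbf i}|\langle y,gu_{\mathbf i}\rangle$, so repeated index values cause no cancellation.

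Consequently, for each $J\in\mathcal F(u_{\mathbf i})$, the content of $\mathbf i_J$ occurs in $P$ and that of $\mathbf i_{J^c}$ occurs in $Q$. Lemma A.1 in the appendix gives $u\ne0$ and $w\in[0,1]^\omega$ with $n^{w([\omega])}=\Omega(n^z)$ and
$$n^{\max(w(J),w(J^c))}\le s!\max(\dim P,\dim Q)\quad\text{for all }J\in\mathcal F(u).$$
The right side is therefore at least $n^{\varphi(w([\omega]))}$. This is $\Omega(n^{\varphi(z)})$ because $\varphi$ is nondecreasing and 1-Lipschitz. ∎

### 4.2. Matching Horizontal Communication Bounds

For the upper bound, we need to turn a covering by boxes into an exactly balanced layout. We use the construction behind Walker's alias method [20].

**Lemma 4.3.** Suppose a basis of $\mathcal A$ is divided into $O(p)$ groups. Suppose also that the nonzero entries of each group lie in at most $m$ rows and at most $m$ columns. Then the coordinates in this basis have a packed layout that admits a schedule of cost $O(m+\lceil n^s/p\rceil)$.

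*Proof.* Merge the groups into $p$ possibly empty piles of $O(1)$ groups each. Suppose $r$ piles with $R$ tensors in total remain. Give the next processor $\lceil R/r\rceil$ tensors by taking all of a smallest pile and, if needed, part of a largest other pile. This is possible because the smallest has at most $R/r$ tensors and the largest has at least $\lceil R/r\rceil$. Remove the emptied smallest pile and repeat. Each processor receives $\lfloor N/p\rfloor$ or $\lceil N/p\rceil$ tensors, drawn from $O(1)$ groups, and stores their coefficients.

Now $A=\sum_kA_k$, where processor $k$ knows $A_k$, and $A_k$ is supported on $O(m)$ rows and columns. Choose any entry layouts for $B$ and $C$. Pass each entry of $B$ along a chain from its owner through the processors that need it. Compute each $A_kB$ locally. Accumulate each stored entry of $C$ along a chain that ends at its owner. A processor transfers $O(1)$ values for each entry of $B$ or $C$ that it uses or owns. ∎

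**Theorem 4.4.** For every irreducible symmetry class and $1\le p\le n^\omega$,
$$W+\lceil n^s/p\rceil=\Theta\big(n^{\varphi(z)}\big)\qquad\text{and}\qquad W\le W_{\rm ent}=O\big((n^\omega/p)^{s/\omega}\big).$$

*Proof.* Some processor owns at least $N/p$ forms of $A$. The forms owned elsewhere vanish on a subspace $M_0$ of dimension at least $N/p$. If $W\ge N/(2p)$, the lower bound follows from $\varphi(z)\le z$. Otherwise Lemma 3.3 gives $M\subseteq P\otimes Q$ with $\dim M\ge N/(2p)$ and
$$\dim P,\ \dim Q\le W+\lceil n^s/p\rceil.$$
Lemma 4.2 now gives the lower bound.

For the upper bound, let $(u,w)$ attain $\varphi(z)$. Split the $j$th copy of $[n]$ into at most $\lceil n^{1-w_j}\rceil$ intervals of length at most $\lceil n^{w_j}\rceil$. This divides $[n]^\omega$ into at most $2^\omega p$ boxes. Select a basis of $\mathcal A$ from the spanning set $\{T(u,\mathbf i)\}$, and group it by the box that contains $\mathbf i$.

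Every nonzero entry of $T(u,\mathbf i)$ has an index $g\mathbf i$ with $J=g^{-1}[s]\in\mathcal F(u)$. Its row is determined by $g$ and $\mathbf i_J$, and its column by $g$ and $\mathbf i_{J^c}$. Each group thus meets $O(n^{\varphi(z)})$ rows and columns. Apply Lemma 4.3, noting that $\lceil n^s/p\rceil=O(n^{\varphi(z)})$ by (4.2).

For $W_{\rm ent}$, choose $N$ entries that form a basis of $\mathcal A^*$. Since $\mathcal A$ is graded, the dual basis consists of homogeneous tensors. Use the boxes given by $w_j=z/\omega$, and assign each basis tensor to a box containing one of its indices. Each group meets $O(n^{sz/\omega})$ rows and columns, so Lemma 4.3 applies again. ∎

Every basis tensor used here has at most $\omega!$ nonzero entries. These schedules therefore need only $O(n^\omega/p)$ arithmetic operations per processor.

### 4.3. Group Symmetry

**Corollary 4.5.** For a group class, $\varphi(z)=\max(h(z),z/2)$. If every orbit of $\Gamma$ contains a contracted mode and $p$ is in range, then $W=\Theta(n^{\varphi(z)})$. In particular, if $\Gamma$ is transitive and $p$ is in range, then
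$$W=\Theta\big((n^\omega/p)^{s/\omega}\big).$$

*Proof.* The only support family is $\{g[s]:g\in\Gamma\}$. The objective in (4.1) is convex and $\Gamma$-invariant in $w$, so we may take $w$ constant on orbits. It then equals $\max(w([s]),z-w([s]))$.

Such vectors $w$ are the convex combinations of indicators of unions of orbits. Subject to $w([\omega])=z$, the value $w([s])$ therefore fills an interval with left endpoint $h(z)$. This interval contains $sz/\omega\ge z/2$, which proves the formula.

If every orbit contains a contracted mode, then $\theta<1$. By (2.3) and (4.2),
$$n^{\varphi(z)}\ge\max\big(p_0^{1-\theta}n^s/p,\ p_0^{1/2}\big).$$
For large $p_0$, the additive term in Theorem 4.4 can be dropped. For a transitive group, $h(z)=sz/\omega$. ∎

## 5. Communication Bounds for Young Symmetry

In this section $\mathcal A$ has type $(\lambda,\nu)$. The support family now depends on $u$, and we must find the best $u\in E^\lambda$.

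For each $s$-subset $J\subseteq[\omega]$, fix $g_J$ with $g_JJ=[s]$ and put $U_J=g_J^{-1}U$. This space does not depend on the choice of $g_J$, and $gU_J=U_{gJ}$. By Definition 2.2, the vectors $g^{-1}y$ with $gJ=[s]$ span $U_J$. Hence
$$\mathcal F(u)=\{J:u\not\perp U_J\}.\tag{5.1}$$

### 5.1. The Exponent of a Young Diagram

For $s$-subsets, write $K\preceq J$ if $|K\cap[j]|\ge|J\cap[j]|$ for every $j$. When $w$ is nonincreasing, $K\preceq J$ implies $w(K)\ge w(J)$.

The spaces $U_J$ overlap, but their partial sums in this order are coordinate subspaces in Young's basis. The statement is in the spirit of the classical triangular relation between Young's natural and seminormal bases [16].

**Lemma 5.1.** For every $s$-subset $J$,
$$\sum_{K\preceq J}U_K=\operatorname{span}\{y_\tau:\tau(\nu)\preceq J\}.$$

*Proof.* Denote the left side by $X_J$ and the right side by $X'_J$, and let $\mathcal L(J)=\{K:K\preceq J\}$. We induct on the sum of the elements of $J$. For $J=[s]$, both sides equal $U$.

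Otherwise choose $j\notin J$ with $j+1\in J$, and put $J_0=\sigma_jJ$. The prefix counts of $J_0$ agree with those of $J$, except that the $j$th is larger by one. So $\mathcal L(J_0)\subseteq\mathcal L(J)$. Because $j\notin J$, the $j$th inequality defining $\mathcal L(J)$ follows from the preceding one, or is vacuous if $j=1$. The other inequalities are invariant under $\sigma_j$, and hence so is $\mathcal L(J)$.

If $K\in\mathcal L(J)\setminus\mathcal L(J_0)$, then $|K\cap[j]|=|J\cap[j]|$. The inequalities at $j-1$ and $j+1$ then force
$$j\notin K,\qquad j+1\in K,\qquad \sigma_jK\in\mathcal L(J_0).\tag{5.2}$$
Thus $\mathcal L(J)=\mathcal L(J_0)\cup\sigma_j\mathcal L(J_0)$, and $X_J=X_{J_0}+\sigma_jX_{J_0}$.

It remains to prove the same recursion for $X'$. By Young's orthogonal form, $X'_J$ is invariant under $\sigma_j$, so it contains $X'_{J_0}+\sigma_jX'_{J_0}$.

Conversely, let $\tau(\nu)\in\mathcal L(J)\setminus\mathcal L(J_0)$. By (5.2), the cell of $j+1$ is in $\nu$ and the cell of $j$ is not. Since $\nu$ is a diagram, these cells share no row or column. So $\tau_0=\sigma_j\tau$ is standard, and $y_{\tau_0}\in X'_{J_0}$ by (5.2). By (2.2), $y_\tau$ is a combination of $y_{\tau_0}$ and $\sigma_jy_{\tau_0}$. ∎

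**Lemma 5.2.** With $u$ and $w$ ranging as in the definition of $\varphi(z)$,
$$\min_{u,w}\ \max_{J\in\mathcal F(u)}w(J)=h(z).$$
Consequently $\varphi(z)\ge h(z)$. Equality holds if $z\ge2v$ or $v=1$.

*Proof.* Consider any $(u,w)$. By (2.1), we may assume that $w$ is nonincreasing. Choose $\tau$ with $\langle u,y_\tau\rangle\ne0$. By Lemma 5.1, $y_\tau$ lies in the sum of the $U_K$ with $K\preceq\tau(\nu)$. By (5.1), one such $K$ belongs to $\mathcal F(u)$, and it satisfies $w(K)\ge w(\tau(\nu))$.

For $0\le x\le1$, the cells $c$ with $w_{\tau(c)}>x$ form a subdiagram $\alpha_x$, and $\int_0^1|\alpha_x|\,dx=z$. Convexity gives
$$w(\tau(\nu))=\int_0^1|\alpha_x\cap\nu|\,dx\ \ge\ \int_0^1h(|\alpha_x|)\,dx\ \ge\ h(z).$$

For the converse, express $(z,h(z))$ as a convex combination of points $(|\alpha|,|\alpha\cap\nu|)$. Let $f:\lambda\to[0,1]$ be the same combination of the indicators of these diagrams. It is nonincreasing along rows and columns. Number the cells by decreasing $f$, breaking ties by row and then by column. This gives a standard tableau $\tau$.

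Put $w_{\tau(c)}=f(c)$ and $u=y_\tau$. If $J\in\mathcal F(u)$, then $y_\tau\not\perp U_J$. Lemma 5.1 and orthonormality give $\tau(\nu)\preceq J$. Hence $w(J)\le w(\tau(\nu))=h(z)$.

Finally we bound $w(J^c)$ for this pair. If $z\ge2v$, then $w(J^c)\le v\le z-v\le h(z)$ by (2.3). If $v=1$, then $w(J^c)\le w_1\le h(z)$ because $1\in\tau(\nu)$. ∎

### 5.2. Removing the Additive Term

When $\theta=1$ and $p\le n$, Theorem 4.4 does not exclude the possibility that a processor contributes almost only to outputs it owns. We now exclude this by showing that contraction strictly increases the relative dimension of a subspace. We begin with a single content.

As an orthogonal representation of $\mathfrak S_s\times\mathfrak S_v$, write $U=E^\nu\otimes D$. Let $\Pi_J$ be the orthogonal projector onto $U_J$. For a subspace $Y\subseteq E^\lambda$, let $R_J(Y)\subseteq E^\nu$ be the smallest subspace with $g_J\Pi_JY\subseteq R_J(Y)\otimes D$. Define the *excess*
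$$\varepsilon(Y)=\binom\omega s^{-1}\sum_J\frac{\dim R_J(Y)}{d_\nu}-\frac{\dim Y}{d_\lambda}.$$

**Lemma 5.3.** We have $\varepsilon(Y)\ge0$. If $Y\ne0$ and $\varepsilon(Y)=0$, then the sets $J$ with $\Pi_JY\ne0$ have empty intersection.

*Proof.* Let $\Pi'_J$ and $\Pi_Y$ project orthogonally onto $g_J^{-1}(R_J(Y)\otimes D)$ and $Y$, respectively. Then
$$\operatorname{tr}(\Pi_J\Pi_Y)=\operatorname{tr}(\Pi'_J\Pi_Y)\le\dim R_J(Y)\cdot\dim D.$$
Equality implies that the range of $\Pi'_J$ lies in $Y$, and hence that $\Pi_JY\subseteq Y$. By Schur's lemma, the average of the $\Pi_J$ is $d_\nu\dim D/d_\lambda$ times the identity. Averaging the inequality gives $\varepsilon(Y)\ge0$. If $\varepsilon(Y)=0$, then $Y$ is a module over the algebra $\mathfrak A$ generated by the $\Pi_J$.

Define the *core* of a nonzero $\mathfrak A$-submodule as the intersection of all $J$ for which $\Pi_J$ is nonzero on it. Suppose $Y$ has a nonempty core. Then a simple submodule of $Y$ has a core of some size $k$, with $1\le k\le s<\omega$.

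For each $k$-set $K$, let $Y_K$ be the sum of all simple $\mathfrak A$-submodules of $E^\lambda$ with core $K$. Isomorphic modules have the same core, so the sum of the $Y_K$ is direct. Also $gY_K=Y_{gK}$ for $g\in\mathfrak S_\omega$. Irreducibility now gives
$$E^\lambda=\bigoplus_{|K|=k}Y_K\cong\operatorname{Ind}_{\mathfrak S_k\times\mathfrak S_{\omega-k}}^{\mathfrak S_\omega}Y_{[k]}.$$

This is impossible. The right side contains a representation induced from some $E^\alpha\otimes E^\beta$ with both diagrams nonempty. By the Littlewood–Richardson rule [11], that representation contains the diagram obtained by adding row lengths and the diagram obtained by adding column lengths. These have different numbers of rows. ∎

**Lemma 5.4.** There are constants $\delta_0,\eta\in(0,1)$ such that the following holds for large $n$. If $M\subseteq\mathcal A\cap(P\otimes V^{\otimes v})$ has dimension $\delta N$ with $\delta_0/4\le\delta\le\delta_0$, then
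$$\dim P\ge(1+\eta)\,\delta\dim\mathcal C.$$

*Proof.* We first bound $\dim\mathcal C$. Split the sum defining $T(u,\mathbf i)$ into cosets $\mathfrak S_sg$. Each column becomes a sum of tensors $\sum_{g\in\mathfrak S_s}\langle y,gu'\rangle e_{g\mathbf j}$ with $\mathbf j\in[n]^s$. Such a tensor depends only on the projection of $u'$ onto the span of $\mathfrak S_sy$, which has dimension $d_\nu$. Reordering $\mathbf j$ can be absorbed into $u'$. Contents with repeated values account for $O(n^{s-1})$ dimensions, so
$$\dim\mathcal C\le(1+o(1))\,d_\nu\tbinom ns.\tag{5.3}$$

By Lemma 4.1, assume that $M$ and $P$ are graded. For an $\omega$-set $I\subseteq[n]$ with increasing tuple $\mathbf i$, write the component of $M$ with content $I$ as $T(Y_I,\mathbf i)$. Repeated values account for $O(n^{\omega-1})$ dimensions of $\mathcal A$. Hence the average of $\dim Y_I/d_\lambda$ over $I$ is $\delta+o(1)$.

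By Definition 2.2, $y=y'\otimes y''$, where the orbit of $y'$ spans $E^\nu$ and the orbit of $y''$ spans $D$. The block of $T(u,\mathbf i)$ with row content $\mathbf i_J$ has entries
$$\langle g_1^{-1}y'\otimes g_2^{-1}y'',\ g_J\Pi_Ju\rangle,\qquad g_1\in\mathfrak S_s,\quad g_2\in\mathfrak S_v.$$
As $u$ ranges over $Y_I$, the columns of these blocks span a space of dimension $\dim R_J(Y_I)$. This space lies in the component of $P$ with content $\mathbf i_J$. For uniformly random $I$ and $J$, that content is a uniformly random $s$-set. Averaging gives
$$\frac{\dim P}{d_\nu\binom ns}\ \ge\ \delta+\operatorname*{avg}_I\varepsilon(Y_I)-o(1).\tag{5.4}$$

By (5.3), we may assume that $\dim P\le2\delta d_\nu\binom ns$. Let $Z$ consist of the increasing tuples for which $Y_I\ne0$ and $\varepsilon(Y_I)=0$. We show that $Z$ is small.

If $Z$ is nonempty, apply Lemma A.1 with $Q=V^{\otimes v}$ and the families $\{J:\Pi_JY_I\ne0\}$. Put $x_j=1-w_j$ and $\ell=\log_n(1/(2\delta d_\nu))$. Every $J$ in the resulting family satisfies $x(J)\ge\ell$. By Lemma 5.3, each position $j$ is omitted by some such $J$, so $x([\omega])-x_j\ge\ell$. Summing over $j$ gives $x([\omega])\ge\omega\ell/(\omega-1)$. Therefore
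$$|Z|=O\big(\delta^{\omega/(\omega-1)}n^\omega\big),$$
with a constant independent of $\delta$. For sufficiently small $\delta_0$, this is at most $(\delta/4)\binom n\omega$.

The fraction of sets $I$ with $Y_I\ne0$ is at least $\delta-o(1)$. So at least a fraction $\delta/2$ of all sets have positive excess. A positive excess is at least $\eta_0=1/\big(d_\lambda d_\nu\binom\omega s\big)$. Now (5.3) and (5.4) prove the lemma with $\eta=\eta_0/3$. ∎

**Lemma 5.5.** If $p_0\le p\le n^s$, then $W=\Omega(n^s/p)$.

*Proof.* We may assume $W\le n^s/p$. Let $G$ consist of the $q=\lfloor\delta_0p/2\rfloor$ processors that own the fewest outputs. Together they own at most $(q/p)\dim\mathcal C$ outputs and transfer at most $qW\le n^s=o(N)$ values. Since $p\le n^s=o(N)$, they own $(q/p+o(1))N$ forms of $A$.

Lemma 3.3 gives a subspace $M$ of dimension $(q/p+o(1))N$, to which Lemma 5.4 applies. Thus
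$$qW+\frac qp\dim\mathcal C\ \ge\ (1+\eta)\Big(\frac qp-o(1)\Big)\dim\mathcal C.$$
Since $q/p\ge\delta_0/3$, we obtain $W\ge(\eta/2)\dim\mathcal C/p$. ∎

### 5.3. Horizontal Communication Cost

**Theorem 5.6.** Let $\mathcal A$ have type $(\lambda,\nu)$ and let $p$ be in range. Then $W=\Theta(n^{\varphi(z)})$, and in particular $W=\Omega(n^{h(z)})$. Furthermore:

1. If $p\le n^{s-v}$, then $W=\Theta(n^{h(z)})$. If $s>v$ and $p\le n$, this equals $\Theta(n^s/p^\theta)$.
2. If $|\alpha\cap\nu|\ge(s/\omega)|\alpha|$ for every subdiagram $\alpha\subseteq\lambda$, then $W=\Theta((n^\omega/p)^{s/\omega})$.
3. If $v=1$ and the cell of $\lambda\setminus\nu$ lies in row $a$ and column $b$, then
$$W=\Theta\left(\Big(\frac{n^\omega}p\Big)^{1-1/(ab)}+\frac{n^{\omega-1}}p\right).$$

*Proof.* For $p\le n^s$, Lemma 5.5 absorbs the additive term in Theorem 4.4. For $p>n^s$, that term equals 1. It can then be dropped because $n^{\varphi(z)}\ge p_0^{1/2}$. Lemma 5.2 gives $W=\Omega(n^{h(z)})$.

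The condition $p\le n^{s-v}$ is equivalent to $z\ge2v$. Part 1 therefore follows from Lemma 5.2 and (2.3).

In part 2, $h(z)=sz/\omega$, which matches the upper bound in (4.2).

In part 3, $|\alpha\cap\nu|$ equals $|\alpha|-1$ if $\alpha$ contains the cell $(a,b)$, and equals $|\alpha|$ otherwise. The smallest diagram containing that cell is the $a\times b$ rectangle. Hence $h(z)=\max\big((1-\tfrac1{ab})z,\ z-1\big)$, and Lemma 5.2 applies. ∎

If the condition in part 2 fails, then $\theta>s/\omega$. For $s>v$, that condition is therefore necessary and sufficient for (1.1) to hold throughout the range. For $v=1$, it says that $ab=\omega$, that is, that $\lambda$ is a rectangle. Symmetric and antisymmetric tensors are the rectangles with one row or one column.

## 6. A Lower Bound for Layouts That Store Entries

For group classes, the optimal schedule in Theorem 4.4 stores entries, up to scaling. For Young symmetry it may store linear combinations. The following example shows that this freedom can change the cost by a polynomial factor.

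**Theorem 6.1.** Let $s\ge3$ and $s>v\ge1$. Let $\Gamma=\mathfrak S_\omega$ act on $E=\{u\in\mathbb R^\omega:\sum_ju_j=0\}$, and let $y=(1,1,-2,0,\dots,0)$. For this class and $p_0\le p\le n$,
$$W=\Theta(n^s/p)\qquad\text{and}\qquad W_{\rm ent}=\Theta(n^s/p^{s/\omega}).$$

*Proof.* The $\mathfrak S_s$-orbit of $y$ spans the zero-sum vectors supported on $[s]$, and $\mathfrak S_s$ acts trivially on their orthogonal complement. So the class has type $((\omega-1,1),(s-1,1))$. Taking $\alpha$ to be the first row gives $\theta=1$, and Theorem 5.6 gives the value of $W$. The upper bound on $W_{\rm ent}$ is part of Theorem 4.4.

For the lower bound, note that by (5.1), $\mathcal F(u)$ consists of the $s$-sets on which $u$ is not constant. Call $u$ a *spike* if $\omega-1$ of its coordinates are equal. We claim that if $u$ is not a spike, then
$$\max_{J\in\mathcal F(u)}w(J)\ge\frac s\omega\,w([\omega])\quad\text{for every }w.\tag{6.1}$$

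It suffices to arrange $[\omega]$ on a circle so that $u$ is nonconstant on every arc of $s$ positions, since averaging over the arcs then gives (6.1). If no value of $u$ occurs at least $s$ times, any arrangement works. Otherwise there is exactly one such value, because $s>\omega/2$. At least two positions do not carry it. Place two of these as nearly opposite as possible. The gaps between them contain at most $s-1$ positions each, so every arc contains one of them and is nonconstant. This proves the claim.

Now fix an entry layout and an $\omega$-set $I\subseteq[n]$ with increasing tuple $\mathbf i$. Exactly $\omega-1$ stored entries have content $I$. On $T(u,\mathbf i)$ they take the values $\langle y^{(k)},u\rangle$, where $y^{(1)},\dots,y^{(\omega-1)}$ are rearrangements of $y$ that form a basis of $E$. Let $u^{(1)},\dots,u^{(\omega-1)}$ be the dual basis.

Some $u^{(k)}$ is not a spike. Otherwise their exceptional positions would be distinct, by linear independence. The equations $\langle y^{(1)},u^{(k)}\rangle=0$ for $k\ge2$ would then force $\omega-2$ coordinates of $y^{(1)}$ to vanish, although it has three nonzero coordinates.

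For each $I$, choose a dual vector $u_I$ that is not a spike. Exactly one stored entry is nonzero on $T(u_I,\mathbf i)$. Some processor owns that entry for at least $\binom n\omega/p$ sets $I$. Let $M_0$ be the span of the corresponding tensors. It is graded with one-dimensional components, and all forms owned by other processors vanish on it.

Let $L$ be the cost of a schedule for this layout. If $L\ge\binom n\omega/(2p)$, we are done. Otherwise Lemmas 3.3 and 4.1 give graded spaces $P$ and $Q$, with $\dim P\le L+\lceil n^s/p\rceil$, such that $P\otimes Q$ contains at least $\binom n\omega/(2p)$ of the tensors $T(u_I,\mathbf i)$. Apply Lemma A.1 with the families $\mathcal F(u_I)$, followed by (6.1). This gives
$$L+\lceil n^s/p\rceil=\Omega\big((n^\omega/p)^{s/\omega}\big).$$
For $p_0\le p\le n$, the additive term can be dropped. ∎

The ratio $W_{\rm ent}/W=\Theta(p^{v/\omega})$ is the largest possible for a class of any type $(\lambda,\nu)$ in this range of $p$. Indeed, Theorem 4.4 always gives $W_{\rm ent}=O(n^s/p^{s/\omega})$, and Lemma 5.5 always gives $W=\Omega(n^s/p)$.

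## 7. Conclusion

The packed-storage bound of [19] is the worst case among irreducible symmetry classes, and every transitive permutation group attains it. For Young symmetry of type $(\lambda,\nu)$ with $s>v$, it holds exactly when no subdiagram contains more than its proportional share of contracted cells. Otherwise, for large $p\le n$, a layout built from Young's orthogonal basis and boxes with unequal sides communicates less by a power of $p$. For some classes, no layout of entries can realize any of this improvement.

Several cases remain open. For Young symmetry with $v\ge2$ and $p>n^{s-v}$, the exponent is determined by (4.1), but we have no closed form outside part 2 of Theorem 5.6. Our matching upper bound uses irreducibility to span the class from a single vector, so it does not cover arbitrary sums of classes. We have also not treated matrix-matrix-like contractions or leading constants.

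## Appendix: A Volumetric Inequality

The following lemma is the chain-rule argument behind Shearer's inequality [4, 7], in the form used above. It needs only basic properties of entropy [6].

**Lemma A.1.** Let $P\subseteq V^{\otimes s}$ and $Q\subseteq V^{\otimes v}$ be graded, and let $\emptyset\ne Z\subseteq[n]^\omega$. For each $\mathbf i\in Z$, let $\mathcal F_{\mathbf i}$ be a family of $s$-subsets of $[\omega]$. Suppose that, whenever $J\in\mathcal F_{\mathbf i}$, the content of $\mathbf i_J$ occurs in $P$ and that of $\mathbf i_{J^c}$ occurs in $Q$. Then there are one of these families, $\mathcal F$, and a vector $w\in[0,1]^\omega$ such that
$$n^{w([\omega])}\ge2^{-\binom\omega s}|Z|$$
and
$$n^{w(J)}\le s!\dim P,\qquad n^{w(J^c)}\le v!\dim Q\qquad\text{for all }J\in\mathcal F.$$

*Proof.* There are at most $2^{\binom\omega s}$ families. Choose the most frequent one, $\mathcal F$, and let $X$ be uniform on the tuples of $Z$ that have this family. With entropy taken in base $n$, put
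$$w_j=H(X_j\mid X_1,\dots,X_{j-1})\in[0,1].$$
The chain rule gives $w([\omega])=H(X)$, which proves the first inequality.

Conditioning on fewer variables cannot decrease entropy, so $w(K)\le H(X_K)$ for every $K\subseteq[\omega]$. At most $\dim P$ contents occur in $P$, and each has at most $s!$ orderings. Thus $X_J$ takes at most $s!\dim P$ values for $J\in\mathcal F$. Likewise, $X_{J^c}$ takes at most $v!\dim Q$ values. ∎
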